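# Weighted-Kurtosis Contrasts for Independent Component Analysis: All Valid Weights, and No Spurious Maxima on the Unitary Group Under Sign Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zarzoso, Comon, and Phlypo showed that a weighted sum of output kurtoses is a contrast for prewhitened independent component analysis (ICA) when the weights have the signs and the order of the source kurtoses. Their theorem concerns global maxima only, and its condition is sufficient but not necessary. We strengthen it in both respects, for exact cumulants of any even order from four upward. First, if the source cumulants are nonzero and the weights have their signs, every local maximum over the complex unitary group separates the sources. This holds for any number of sources and any mixture of signs. Second, we find all weights that give a contrast over the orthogonal or unitary group. The conditions involve only pairs of sources, allow one weight of the wrong sign, and come with an error bound whose constant is optimal. Under the original hypotheses, with distinct kurtoses, a greedy complex Jacobi iteration with finitely many additional curvature steps converges to the ordered sources from every starting point. Under the same hypotheses, the real Jacobi iteration can fail on an open set when there are at least 50 sources.**

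***Index Terms*—Blind source separation, contrast functions, cosine–sine decomposition, independent component analysis (ICA), Jacobi optimization, kurtosis, spurious local maxima.**

## I. Introduction

Let $\mathbf s=[s_1,\dots,s_N]^T$, $N\ge2$, be a vector of independent real or complex sources. A noiseless prewhitened mixture $\mathbf z$ and the corresponding separator output $\mathbf y$ are given by

$$\mathbf z=\mathbf Q\mathbf s,\qquad \mathbf y=\mathbf F\mathbf z=\mathbf G\mathbf s \tag{1}$$

where $\mathbf Q$ is unknown and all three matrices are unitary. The global matrix $\mathbf G$ is *separating* if it is a permutation matrix times a diagonal matrix. Independent component analysis (ICA) looks for such a matrix by maximizing a *contrast* [3], by which we mean a criterion whose global maximizers are all separating.

Zarzoso, Comon, and Phlypo [15] proved that a weighted sum of output kurtoses is a contrast if the weights have the signs and the order of the source kurtoses. If the kurtoses are distinct, its maximum also fixes the output order. This family includes the sign-based contrast of [16] and Cardoso's approximate likelihood [2]. It is related to the criteria of [4] and [11], and in the real case it is the objective studied in [8] under the name of one-bit matching. Convergence of the pairwise Jacobi optimizer and the extension to source extraction were left open in [15].

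Ascent algorithms may stop at local maxima, about which less is known. For a single output, the absence of spurious maxima is classical [5]. For simultaneous separation with matched signs, it was proved for two real sources in [10]; see also [9]. Boumal [1] and, independently, Jin [7] settled a conjecture of [17] by proving it on the orthogonal group for every $N$, when all weights and kurtoses equal one. Jin's argument uses the positivity of every term, which is lost when kurtoses of both signs occur. Xu [14] asserted a mixed-sign result through programming on a polyhedron. However, a local maximum on the group need not be one on a polyhedral relaxation, and Proposition 5 below shows that this conclusion fails on the orthogonal group for general sign-matched weights. On the algorithmic side, the theorems of [13] give stationarity of accumulation points and local convergence rates, but not separation from an arbitrary start.

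Our main result is that nonzero sign-matched weights produce no spurious local maximum on the *unitary* group (Section III). In the same section we determine exactly which weights give a contrast, in both the real and the complex case. These results lead to an iteration that converges from every start under the hypotheses of [15] with distinct kurtoses, whereas the real Jacobi iteration may not (Section IV). Some of the newly admitted weights reduce the asymptotic error by an arbitrarily large factor (Section V). Proofs are collected in the Appendix.

## II. Preliminaries and Assumptions

The sources are centered and have unit variance. Fix an integer $m\ge2$. Let $\kappa_j$ and $\mu_i$ be the marginal cumulants of order $2m$ of $s_j$ and $y_i$, with $m$ conjugated arguments. They are assumed to exist, and for $m=2$ they are the kurtoses. For real weights $\alpha_i$, multilinearity and independence give

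$$\Psi(\mathbf G):=\sum_i\alpha_i\mu_i=\sum_{i,j}\alpha_i\kappa_j|G_{ij}|^{2m}. \tag{2}$$

We study $\Psi$ on the unitary group $\mathrm U(N)$ and the orthogonal group $\mathrm O(N)$. Formula (2) also holds when a complex separator is applied to real data. Cumulants are exact except in Section V. Put

$$w_i=\alpha_i\kappa_i,\qquad \Delta_{ij}=(\alpha_i-\alpha_j)(\kappa_i-\kappa_j),$$

$$\delta=\tfrac12\min_{i\ne j}\ \min\{w_i+w_j,\ \Delta_{ij}\}. \tag{3}$$

*1) Monotonicity Assumption (M):* $\alpha_i=f(\kappa_i)$ for a strictly increasing $f$ with $f(0)=0$.

The result to be improved is the following [15, Props. 2 and 3].

*Proposition 1:* Let $m=2$, let the kurtoses be nonzero, and assume M. Then $\Psi(\mathbf G)\le\Psi(\mathbf I)$, and equality forces $\mathbf G$ to be separating. If the kurtoses are distinct, equality forces $\mathbf G$ to be diagonal.

We shall use two weaker hypotheses, each implied by M.

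*2) Sign Assumption (S):* $w_i\ge0$ for all $i$.

*3) Pairwise Assumption (P):* $w_i+w_j\ge0$ and $\Delta_{ij}\ge0$ for all $i\ne j$, that is, $\delta\ge0$.

Assumption M with distinct cumulants gives $\delta>0$. For $N=2$, the strict form of P appears in [15, eq. (8)].

A point of the group is *second-order critical* if, along every smooth curve through it, $\Psi$ has zero first derivative and nonpositive second derivative there. Every local maximum is second-order critical.

## III. Local and Global Maxima of the Contrast

*Proposition 2:* Assume S, and let $\mathbf G$ be second-order critical on $\mathrm U(N)$. Whenever $\alpha_i\kappa_jG_{ij}\neq0$, we have $|G_{ij}|=1$ and $\alpha_i\kappa_j>0$. In particular:

1. If at most one $w_i$ vanishes, $\mathbf G$ is separating.
2. If $\delta>0$ and no exchange of two outputs increases $\Psi$, then $\mathbf G$ is diagonal.
3. If no $\kappa_j$ vanishes, every output with a nonzero weight equals a source up to phase, and the cumulant of that source has the sign of the weight.

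The proof is in part A of the Appendix. A cosine–sine decomposition first removes all terms of (2) with a negative coefficient. The largest-entry argument of [7] is then adapted to the remaining terms.

Under the hypotheses of Proposition 1, every nonseparating stationary point on $\mathrm U(N)$ therefore has a direction of strictly positive curvature, and every local maximum becomes global once its outputs are sorted. Item 3 covers extraction. If no cumulant vanishes, one can extract $p'$ positive-cumulant and $q'$ negative-cumulant sources simultaneously by setting the other weights to zero. No spurious maximum occurs as long as that many sources of each sign exist.

The next result identifies all valid weights.

*Proposition 3:* Let the $\alpha_i$ and $\kappa_i$ be arbitrary real numbers. On either $\mathrm O(N)$ or $\mathrm U(N)$, the identity is a global maximizer of $\Psi$ if and only if P holds. In that case:

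1. Every $\mathbf G$ in the group satisfies
$$\Psi(\mathbf I)-\Psi(\mathbf G)\ \ge\ \delta\sum_i\left(1-|G_{ii}|^{2m}\right). \tag{4}$$
For each such choice of weights and cumulants, $\delta$ is the largest valid constant.
2. For a given $i$, all global maximizers have $|G_{ii}|=1$ if and only if $\Delta_{ij}>0$ for every $j\ne i$.
3. All global maximizers are separating if and only if no pair $i\ne j$ has $w_i+w_j=\Delta_{ij}=0$.

The proof is in part B of the Appendix. Like that of [15], it starts from Birkhoff's theorem. It avoids the bound $|G_{ij}|^4\le|G_{ij}|^2$ by representing $\Psi$ exactly as an expectation.

Any separating matrix becomes diagonal after the sources are renumbered. Hence $\Psi$ is a contrast exactly when some numbering satisfies P and the condition in item 3. Its global maximizers are precisely the diagonal matrices exactly when $w_i+w_j\ge0$ and $\Delta_{ij}>0$ for all pairs.

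Assumption P allows one negative $w_i$, but it cannot replace S in Proposition 2. Take $m=2$, $\boldsymbol\alpha=(-3,1,1)$, and $\boldsymbol\kappa=(-2,-\frac12,1)$, which give a contrast by Proposition 3. Put $B_{ij}=|G_{ij}|^2$, $t=1-B_{12}$, and $d_j=B_{2j}-B_{3j}$. Then

$$\Psi=\tfrac32(1-t)^2-(1-B_{11})^2-d_1^2+\tfrac12(1-B_{13})^2+\tfrac12d_3^2+O(t^2).$$

Since $B_{11}\le t$ and $|d_1+d_3|\le t$, we get $\Psi\le1-t+O(t^2)$. The matrix with rows $(0,1,0)$ and $(1,0,\pm1)/\sqrt2$ has $t=0$ and $\Psi=1$, so it is a nonseparating local maximum on $\mathrm U(3)$.

## IV. Contrast Optimization

A Jacobi step [3], [15] maximizes $\Psi$ over the $2\times2$ unitary transformations of a pair of outputs, or over its plane rotations in the real version. For skew-Hermitian $\boldsymbol\Omega$ with zero diagonal, define the real quadratic form

$$H_{\mathbf G}(\boldsymbol\Omega)=\frac{d^2}{dt^2}\Psi(e^{t\boldsymbol\Omega}\mathbf G)\Big|_{t=0}.$$

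Let $\lambda(\mathbf G)$ be its largest eigenvalue with respect to the Frobenius norm. Both are computable from the output cumulants. Consider the following iteration on $\mathrm U(N)$.

1. Form one candidate by a Jacobi step on each pair.
2. If $\lambda(\mathbf G)>0$, take a corresponding unit eigenvector $\boldsymbol\Omega$, and add the best point $e^{t\boldsymbol\Omega}\mathbf G$, $|t|\le1$, as a candidate.
3. Move to a candidate with the largest value of $\Psi$.

*Proposition 4:* Assume S and $\delta>0$, as holds under M with distinct cumulants. From every starting point, the iterates satisfy $|G_{ii}|\to1$ for all $i$. Step 2 supplies a candidate only finitely many times.

Part C of the Appendix gives the proof. The result also applies to real mixtures, whose sources are recovered in the prescribed order up to phase. Restricting the separator to real matrices destroys the guarantee.

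*Proposition 5:* Let $m=2$ and $N\ge50$. There are weights and distinct nonzero kurtoses satisfying M for which $\Psi$ has a nonseparating local maximum on $\mathrm O(N)$. For these values, there is also a nonempty open subset of $\mathrm O(N)$, at positive distance from the separating matrices, that the real Jacobi iteration never leaves, whatever the order of the pairs.

The construction is in part D of the Appendix. It shows that the global convergence sought in [15] is false in general for the real iteration.

## V. Asymptotic Performance Analysis

Let $m=2$ and $\delta>0$, and let the sources be real with finite sixth moments. Suppose that whitening is exact and that the sample mean of $\sum_i\alpha_iy_i^4$ over $T$ independent observations is maximized on $\mathrm O(N)$. After fixing the output signs, the maximizer converges to $\mathbf I$ and can eventually be written $e^{\hat{\boldsymbol\Omega}}$ with $\hat{\boldsymbol\Omega}\to\mathbf 0$. Then $\sqrt T\,\hat\Omega_{ij}$ is asymptotically centered normal with variance

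$$v_{ij}=\frac{\alpha_i^2\mathrm E\{s_i^6\}+\alpha_j^2\mathrm E\{s_j^6\}-2\alpha_i\alpha_j\mathrm E\{s_i^4\}\mathrm E\{s_j^4\}}{(w_i+w_j)^2}. \tag{5}$$

This is the two-source formula of [15], where an optimal weight of the wrong sign already occurs for $N=2$. Proposition 3 validates such weights for every $N$, provided that P holds.

*Proposition 6:* In this setting, Assumption S implies $v_{ij}\ge1/4$ whenever $\kappa_i\kappa_j<0$. On the other hand, for every $N\ge2$ and $\varepsilon>0$, there are sources with kurtoses of both signs, and weights with $\delta>0$, such that all $v_{ij}<\varepsilon$.

Formula (5) and Proposition 6 are proved in part E of the Appendix.

## VI. Conclusion

With nonzero weights of the correct signs, the weighted-cumulant criterion has only separating local maxima on the unitary group. Its validity as a contrast, its ability to order the sources, and the best constant in (4) are all determined by pairs of sources. We have not proved convergence of the unmodified cyclic complex Jacobi iteration, nor a bound on the number of iterations in Proposition 4. The example of Proposition 5 uses unbalanced weights, and it does not decide the real mixed-sign case for $\alpha_i=\kappa_i$ or $\alpha_i=\operatorname{sign}\kappa_i$.

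## Appendix

### A. Proof of Proposition 2

Write $W_{ij}=\alpha_i\kappa_j$. By S, the indices split into a set $I_+$ on which $\alpha_i,\kappa_i\ge0$ and a set $I_-$ on which $\alpha_i,\kappa_i\le0$. Partition rows and columns accordingly. The two diagonal blocks are square, and $W_{ij}\ge0$ on them. On the off-diagonal blocks, $W_{ij}\le0$. Thus $\Psi=\phi-\chi$, where $\phi$ and $\chi$ are the sums of $|W_{ij}||G_{ij}|^{2m}$ over the diagonal and the off-diagonal blocks, respectively.

*Step 1) $\chi(\mathbf G)=0$.* We may suppose that $n=\min(|I_+|,|I_-|)\ge1$. The cosine–sine decomposition [12] states that $\mathbf G=\mathbf U\boldsymbol\Sigma\mathbf V^H$, where $\mathbf U$ and $\mathbf V$ are block-diagonal unitary matrices, and $\boldsymbol\Sigma$ is the direct sum of an identity matrix and $n$ real rotations

$$\begin{bmatrix}c_k&\sigma_k\\-\sigma_k&c_k\end{bmatrix},\qquad c_k^2+\sigma_k^2=1.$$

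Each rotation acts on one index of $I_+$ and one of $I_-$. Keep everything else fixed and replace the $k$th rotation by

$$\begin{bmatrix}x_1+\mathrm ix_2&x_3\\-x_3&x_1-\mathrm ix_2\end{bmatrix},\qquad \mathbf x\in\mathbb R^3.$$

The resulting matrix is unitary when $\|\mathbf x\|=1$, and it equals $\mathbf G$ at $\mathbf x_0=(c_k,0,\sigma_k)$. Its diagonal blocks are affine functions of $(x_1,x_2)$, and its off-diagonal blocks depend only on $x_3$. Hence (2) becomes

$$\phi_k(x_1,x_2)-\chi_k(x_3)$$

with $\phi_k$ convex.

By stationarity on the sphere, the gradient of this function at $\mathbf x_0$ is $\lambda_k\mathbf x_0$ for some real $\lambda_k$. The second derivative along $\mathbf x_0\cos t+(0,1,0)\sin t$ at $t=0$ is $\partial^2\phi_k/\partial x_2^2-\lambda_k$. It is nonpositive, so convexity gives $\lambda_k\ge0$. The third component of the gradient now yields

$$\sigma_k\chi_k'(\sigma_k)=-\lambda_k\sigma_k^2\le0.$$

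For fixed $\mathbf U$ and $\mathbf V$, the off-diagonal blocks are linear in $(\sigma_1,\dots,\sigma_n)$. Thus $\chi$ is homogeneous of degree $2m$ in these variables, and Euler's identity gives

$$2m\,\chi(\mathbf G)=\sum_k\sigma_k\chi_k'(\sigma_k)\le0.$$

Therefore $G_{ij}=0$ whenever $W_{ij}<0$.

*Step 2) Entries with a positive coefficient.* We use a weighted complex version of the pivot in [7]. Let

$$\theta=\max\{W_{ab}|G_{ab}|^{2m-2}:\ |G_{ab}|<1\}.$$

Suppose that $\theta>0$, and let $(i,j)$ attain it. Since $\Psi$ is invariant under row phases, we may take $G_{ij}=g\in(0,1)$. Listing row $i$ and column $j$ first, write $\mathbf G=\mathbf G(g)$, where

$$\mathbf G(x)=\begin{bmatrix}x&\sqrt{1-x^2}\,\mathbf v^H\\ \sqrt{1-x^2}\,\mathbf u&\mathbf Z-x\,\mathbf u\mathbf v^H\end{bmatrix}$$

and $\mathbf u,\mathbf v$ are unit vectors. Unitarity of $\mathbf G$ gives $\mathbf u^H\mathbf Z=\mathbf 0$ and $\mathbf Z^H\mathbf Z=\mathbf I-\mathbf v\mathbf v^H$. These identities make $\mathbf G(x)$ unitary for all $x\in(-1,1)$. We have

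$$\Psi(\mathbf G(x))=W_{ij}x^{2m}+R\left(\frac{1-x^2}{1-g^2}\right)^m+h(x).$$

Here $R$ is the contribution to $\Psi(\mathbf G)$ of the other entries of row $i$ and column $j$, and $h$ is the contribution of the lower-right block.

The entries contributing to $R$ have modulus below one. By Step 1 and the choice of $\theta$, it follows that $0\le R\le2\theta(1-g^2)$. The terms of $h$ with nonnegative coefficients are convex. By Step 1, the other terms are $O(|x-g|^{2m})$ with $2m\ge4$. Hence $h''(g)\ge0$. The factor multiplying $R$ has second derivative at least $-2m/(1-g^2)$ at $g$. Consequently,

$$\frac{d^2}{dx^2}\Psi(\mathbf G(x))\Big|_{x=g}\ge2m(2m-1)\theta-4m\theta=2m(2m-3)\theta>0,$$

a contradiction. Thus $W_{ab}>0$ implies $|G_{ab}|\in\{0,1\}$. This proves the main assertion, and item 3 follows because every row has a nonzero entry.

*Step 3) Items 1 and 2.* Choose $k$ such that $w_i\ne0$ for all $i\neq k$. For $i,j\ne k$, the entry $G_{ij}$ has modulus zero or one. Every row $i\ne k$ therefore has an entry of modulus one, possibly in column $k$. By orthogonality, so does row $k$. This proves item 1.

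If $\delta>0$, at most one $w_i$ vanishes, so $\mathbf G$ is separating with some permutation $\pi$. If no exchange increases $\Psi$, then $(\alpha_i-\alpha_j)(\kappa_{\pi(i)}-\kappa_{\pi(j)})\ge0$ for all pairs. Since all $\Delta_{ij}>0$, this forces $\pi$ to be the identity. □

### B. Proof of Proposition 3

If $\mathbf G$ is a plane rotation on the pair $(i,j)$ with squared sine $t$, then

$$\Psi(\mathbf I)-\Psi(\mathbf G)=(w_i+w_j)\left[1-(1-t)^m-t^m\right]+\Delta_{ij}t^m. \tag{6}$$

The sum in (4) equals $2[1-(1-t)^m]$. The ratio of (6) to this sum tends to $(w_i+w_j)/2$ as $t\to0$, and equals $\Delta_{ij}/2$ at $t=1$. Hence P is necessary, and no constant larger than $\delta$ can satisfy (4).

Assume P from now on. Since all $\Delta_{ij}\ge0$, we can relabel the indices so that both $(\alpha_i)$ and $(\kappa_i)$ are nondecreasing. For an injective map $\rho$ from a subset of $\{1,\dots,N\}$ into $\{1,\dots,N\}$, define

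$$D(\rho)=\sum_{i=1}^Nw_i-\sum_{i\in\operatorname{dom}\rho}\alpha_i\kappa_{\rho(i)}.$$

Give the arc $i\to\rho(i)$ the weight $\alpha_i\kappa_{\rho(i)}$. The resulting graph consists of cycles and of $N-|\operatorname{dom}\rho|$ paths, with isolated vertices counted as paths. For a component $C$ with $|C|$ vertices, let $D(C)$ be the sum of its $w_i$ minus the sum of its arc weights. Then $D(\rho)=\sum_CD(C)$.

*Lemma 1:* Let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$, and let $\pi$ be an $n$-cycle. Then

$$\sum_ia_i(b_i-b_{\pi(i)})\ge\sum_{k=1}^{n-1}(a_{k+1}-a_k)(b_{k+1}-b_k).$$

*Proof:* Summation by parts turns the left side into $\sum_k(a_{k+1}-a_k)\sum_{i>k}(b_i-b_{\pi(i)})$. The cycle does not preserve $\{k+1,\dots,n\}$, so the inner sum is at least $b_{k+1}-b_k$. □

In particular, every cycle satisfies $D(C)\ge2\delta(|C|-1)$.

*Lemma 2:* If $|\operatorname{dom}\rho|\ne N-1$, then $D(\rho)\ge\delta(N-\operatorname{fix}\rho)$, where $\operatorname{fix}\rho$ is the number of fixed points.

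*Proof:* Fixed points contribute zero, and every other cycle contributes at least $\delta|C|$. If there are paths, there are at least two. Deleting a path arc of nonpositive weight does not increase $D$, so we may suppose that all path arcs have positive weight. We claim that every path $C$ has a vertex $k$ such that

$$D(C)\ge(w_k-\delta)+\delta|C|. \tag{7}$$

This suffices. Indeed, the numbers $w_k-\delta$ have nonnegative pairwise sums, so any sum of two or more of them, with distinct indices, is nonnegative.

Claim (7) is trivial for an isolated vertex. For longer paths there are two cases.

*Case 1) All $w_i\ge0$ on $C$.* As the arcs are positive, the $\alpha_i$ and $\kappa_i$ on $C$ are all nonnegative or all nonpositive. Negating both sequences if needed, assume the former. Let $k$ be the least vertex of $C$. The arc that closes the path into a cycle has weight at least $w_k$. Lemma 1 gives $D(C)\ge w_k+2\delta(|C|-1)$, which implies (7).

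*Case 2) $w_k<0$ for some $k\in C$.* By P, this index is unique. We may assume $\alpha_k>0>\kappa_k$. Let $C'$ and $C''$ be the sets of vertices after and before $k$ on the path. Write $D(C)=w_k+D'+D''$, where $D'$ accounts for the vertices of $C'$ and the arcs entering them, and $D''$ for the vertices of $C''$ and the arcs leaving them. It suffices to show that $D'\ge\delta|C'|$ and $D''\ge\delta|C''|$.

Suppose that $C'$ is nonempty. Positivity of the arcs gives $\kappa_i>0$ on $C'$, so $k$ is smaller than every index in $C'$. Replace $\kappa_k$ by zero, and close the portion of the path starting at $k$ by an arc back to $k$. Both the new arc and the new $w_k$ have value zero. If $j$ is the least vertex of $C'$, Lemma 1 gives

$$D'\ge(\alpha_j-\alpha_k)\kappa_j+2\delta(|C'|-1).$$

Return to the original $\kappa_k$. If $|\kappa_k|\le\kappa_j$, the first term is at least $\Delta_{jk}/2$. Otherwise, it is at least $w_j+w_k$. In both cases it is at least $\delta$, so $D'\ge\delta|C'|$.

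The bound for $D''$ follows by reversing the arcs and replacing $(\boldsymbol\alpha,\boldsymbol\kappa)$ by $(-\boldsymbol\kappa,-\boldsymbol\alpha)$. This preserves the arc weights, the $w_i$, and the $\Delta_{ij}$. □

We now prove (4). The matrix with entries $|G_{ij}|^2$ is doubly stochastic, hence a convex combination of permutation matrices by Birkhoff's theorem [6]. Thus there is a random permutation $\pi$ with $\Pr\{\pi(i)=j\}=|G_{ij}|^2$. Draw $m$ independent copies, and let $\rho$ be their common restriction to the indices on which they all agree. Then $\Pr\{\rho(i)=j\}=|G_{ij}|^{2m}$, and so

$$\Psi(\mathbf I)-\Psi(\mathbf G)=\mathrm E\{D(\rho)\}.$$

Permutations that agree at $N-1$ indices agree everywhere. Lemma 2 therefore applies to every outcome. Taking expectations proves (4), and with it the sufficiency of P.

For the remaining items, let $\mathbf G$ be a global maximizer. Then $D(\rho)=0$ for every outcome of positive probability.

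If $|G_{ii}|<1$, some permutation $\pi$ of positive probability moves $i$. The outcome $\rho=\pi$ has positive probability, so Lemma 1 gives $\Delta_{ij}=0$ for some $j\neq i$. Conversely, if $\Delta_{ij}=0$, the transposition of $i$ and $j$ is a maximizer. This proves item 2.

If $\mathbf G$ is not separating, two distinct permutations $\pi,\pi'$ have positive probability. Then $D$ vanishes at both and at their common restriction. Renumber the sources so that $\pi$ is the identity. Since $\pi$ is a maximizer, P still holds. The list of pairs $(\alpha_i,\kappa_i)$ is unchanged up to order, because under P it is obtained by sorting both sequences.

Let $J$ be the set of indices moved by $\pi'$. The common restriction gives $\sum_{i\in J}w_i=0$, so all the nonnegative sums $w_i+w_j$ within $J$ vanish. Lemma 1, applied to a nontrivial cycle of $\pi'$, gives a pair in $J$ with $\Delta_{ij}=0$. Conversely, if $w_i+w_j=\Delta_{ij}=0$, every rotation of that pair is a maximizer by (6). This proves item 3. □

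### C. Proof of Proposition 4

The values of $\Psi$ are nondecreasing and bounded, so the gains tend to zero. Let $\mathbf G_*$ be an accumulation point.

The best pairwise gain is a continuous function of $\mathbf G$, so it vanishes at $\mathbf G_*$. Hence no exchange of outputs improves $\mathbf G_*$. Also, $\mathbf G_*$ is stationary, because the skew-Hermitian matrices supported on $2\times2$ principal blocks span all skew-Hermitian matrices.

By compactness, the third derivative of $t\mapsto\Psi(e^{t\boldsymbol\Omega}\mathbf G)$ is bounded by some $L>0$, uniformly in $\mathbf G$ and unit $\boldsymbol\Omega$. Suppose that $\lambda(\mathbf G)\ge\lambda_0>0$. Take $|t|=\min(1,\lambda_0/L)$, with the sign that makes the linear term nonnegative. Taylor's formula shows that step 2 gains at least $\lambda_0t^2/3$. Since $\lambda$ is continuous and the gains tend to zero, $\lambda(\mathbf G_*)\le0$.

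Use the chart $e^{\boldsymbol\Theta}e^{\boldsymbol\Omega}\mathbf G_*$, with $\boldsymbol\Theta$ imaginary diagonal and $\boldsymbol\Omega$ skew-Hermitian with zero diagonal. In this chart, $\Psi$ does not depend on $\boldsymbol\Theta$. Hence $\mathbf G_*$ is second-order critical, and it is diagonal by Proposition 2. As this holds for every accumulation point, $|G_{ii}|\to1$.

At a diagonal $\mathbf G$, expanding (2) gives

$$H_{\mathbf G}(\boldsymbol\Omega)=-2m\sum_{i<j}(w_i+w_j)|\Omega_{ij}|^2. \tag{8}$$

This form is negative definite. Thus $\lambda<0$ near the diagonal unitary matrices, and step 2 is eventually inactive. □

### D. Proof of Proposition 5

We first treat a limiting choice of parameters and then perturb it.

*Step 1) A stationary point.* Put

$$p=N-1\ge49,\quad c=\tfrac35,\quad\sigma=\tfrac45,\quad\beta=\frac{1+c}{p},\quad \ell=1-3\beta,$$

$$\zeta=\ell+3\beta^2,\qquad \nu=\frac{\zeta-p\beta^3}{c}=\tfrac53\ell+\tfrac73\beta^2,\qquad K=\frac{p\nu}{\sigma^2}.$$

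Then $\beta<1/30$, $\ell>0.9$, and $1.5<\nu<2$. Let $\Psi_0$ be the criterion for $\boldsymbol\alpha=(1,\dots,1,0)$ and $\boldsymbol\kappa=(1,\dots,1,-K)$.

Let $\mathbf u=(1,\dots,1,0)^T/\sqrt p$ and $\mathbf e=(0,\dots,0,1)^T$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $V=\{\mathbf u,\mathbf e\}^\perp$. Define the orthogonal matrix

$$\mathbf G_0=\boldsymbol\Pi-c\,\mathbf u\mathbf u^T+\sigma(\mathbf u\mathbf e^T+\mathbf e\mathbf u^T)+c\,\mathbf e\mathbf e^T.$$

It is not separating. Its leading $p\times p$ block has diagonal entries $1-\beta$ and off-diagonal entries $-\beta$. The matrix $\mathbf M$ with entries $\alpha_i\kappa_j(G_0)_{ij}^3$ is

$$\mathbf M=\zeta\boldsymbol\Pi+\nu c\,\mathbf u\mathbf u^T-\nu\sigma\,\mathbf u\mathbf e^T=\mathbf S\mathbf G_0,\qquad \mathbf S=\zeta\boldsymbol\Pi-\nu\,\mathbf u\mathbf u^T.$$

Let $\boldsymbol\Omega$ be skew-symmetric and $\mathbf X=\boldsymbol\Omega\mathbf G_0$. Since $\mathbf S$ is symmetric,

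$$\Psi_0(e^{t\boldsymbol\Omega}\mathbf G_0)=\Psi_0(\mathbf G_0)+2t^2q+O(t^3),$$

$$q=3\sum_{i,j}\alpha_i\kappa_j(G_0)_{ij}^2X_{ij}^2-\operatorname{tr}(\boldsymbol\Omega^T\mathbf S\boldsymbol\Omega).$$

*Step 2) The form $q$ is negative definite.* Write

$$\boldsymbol\Omega=\boldsymbol\Omega_0+\mathbf a\mathbf u^T-\mathbf u\mathbf a^T+\mathbf b\mathbf e^T-\mathbf e\mathbf b^T+\tau(\mathbf u\mathbf e^T-\mathbf e\mathbf u^T)$$

with $\boldsymbol\Omega_0=\boldsymbol\Pi\boldsymbol\Omega\boldsymbol\Pi$ and $\mathbf a,\mathbf b\in V$. Set $\mathbf d=\sigma\mathbf b-c\mathbf a$ and $\mathbf r=\sigma\mathbf a+c\mathbf b$, so that $\mathbf a=\sigma\mathbf r-c\mathbf d$. The first $p$ rows of $\mathbf X$ are those of

$$\boldsymbol\Omega_0-\mathbf u\mathbf a^T+(\mathbf d+\tau\sigma\mathbf u)\mathbf u^T+(\mathbf r+\tau c\mathbf u)\mathbf e^T.$$

It follows that

$$\begin{aligned}
\textstyle\sum_{i,j\le p}X_{ij}^2&=\|\boldsymbol\Omega_0\|^2+\|\mathbf a\|^2+\|\mathbf d\|^2+\sigma^2\tau^2,\\
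\textstyle\sum_{i\le p}X_{ii}^2&=(\|\mathbf d-\mathbf a\|^2+\sigma^2\tau^2)/p,\\
\textstyle\sum_{i\le p}X_{iN}^2&=\|\mathbf r\|^2+c^2\tau^2,\\
\operatorname{tr}(\boldsymbol\Omega^T\mathbf S\boldsymbol\Omega)&=\zeta(\|\boldsymbol\Omega_0\|^2+\|\mathbf d\|^2+\|\mathbf r\|^2)-\nu(\|\mathbf a\|^2+\tau^2).
\end{aligned}$$

These four quantities enter $q$ with coefficients $3\beta^2$, $3(1-2\beta)$, $-3\nu$, and $-1$. With $\gamma=3(1-2\beta)/p$, we obtain

$$\begin{aligned}
q={}&-\ell\|\boldsymbol\Omega_0\|^2+\left[\sigma^2(3\beta^2+\gamma)-(3c^2-1)\nu\right]\tau^2\\
&-\ell\|\mathbf d\|^2-(\zeta+3\nu)\|\mathbf r\|^2+(\nu+3\beta^2)\|\mathbf a\|^2+\gamma\|\mathbf d-\mathbf a\|^2.
\end{aligned}$$

The coefficient of $\tau^2$ is below $0.05-0.12<0$. Moreover, $\zeta+3\nu\ge6\ell$, $\nu+3\beta^2<1.68\,\ell$, and $\gamma<0.07\,\ell$. Put $E=\|\mathbf d\|^2+6\|\mathbf r\|^2$. The Cauchy–Schwarz inequality gives $\|\mathbf a\|^2\le\frac7{15}E$ and $\|\mathbf d-\mathbf a\|^2\le\frac83E$. The second line of $q$ is therefore at most

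$$\left(-1+1.68\cdot\tfrac7{15}+0.07\cdot\tfrac83\right)\ell E\le-0.02\,\ell E.$$

Hence $\mathbf G_0$ is a strict local maximum.

*Step 3) Global maxima over pairs.* Let $\mathcal T$ be the finite set obtained from $\mathbf G_0$ by permuting its first $p$ rows and changing the signs of any rows. These operations preserve $\Psi_0$. Let $\psi$ be its value on $\mathcal T$. We show that every plane rotation of a point of $\mathcal T$ with $\Psi_0\ge\psi$ lies in $\mathcal T$. By symmetry, it suffices to start from $\mathbf G_0$.

For two rows $i,j\le p$, the criterion is a trigonometric polynomial of degree at most four and period $\pi/2$ in the angle $t$. It has a strict local maximum at zero, so it equals $A+B\cos4t$ with $B>0$. Its maximizers are the multiples of $\pi/2$, which give points of $\mathcal T$.

For the pair $(i,N)$, denote the two rows by $\mathbf h$ and $\mathbf g$. Only $\mu_i$ affects the variation of $\Psi_0$, and stationarity removes its term in $\cos^3t\sin t$. Thus

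$$\mu_i(t)=\mu_i(0)\cos^4t+\sin^2t\sum_j\kappa_jg_j^2P_j,$$

where

$$0\le P_j=2h_j^2\cos^2t+(2h_j\cos t+g_j\sin t)^2\le8h_j^2\cos^2t+3g_j^2\sin^2t.$$

The term $j=N$ is nonpositive, and $g_j^2<1/p$ for $j\le p$. Hence the sum is at most $8/p<0.17$. On the other hand, $\mu_i(0)=S_{ii}=\zeta(1-1/p)-\nu/p>0.8$. So $\mu_i(t)<\mu_i(0)$ unless $\sin t=0$, as required.

*Step 4) Perturbation.* Choose a compact neighborhood $\mathcal U$ of $\mathcal T$ that contains no separating matrix and on which $\Psi_0<\psi$ outside $\mathcal T$. For continuous $\Psi$ with $\sup|\Psi-\Psi_0|\le\eta$, where $\eta>0$, the open set

$$\mathcal V=\{\mathbf G\in\operatorname{int}\mathcal U:\ \Psi(\mathbf G)>\psi-2\eta\}$$

contains $\mathcal T$.

If $\eta$ is small enough, no Jacobi step for $\Psi$ leaves $\mathcal V$. Otherwise, take counterexamples with $\eta\to0$, and pass to a subsequence on which the pair is fixed and both endpoints of the step converge. The initial points converge to a point of $\mathcal T$. Since Jacobi steps do not decrease $\Psi$, the final points lie outside $\operatorname{int}\mathcal U$, and their limit has $\Psi_0\ge\psi$. This contradicts Step 3. For small $\eta$, the maximum of $\Psi$ on $\mathcal U$ is also attained in its interior, which gives a nonseparating local maximum.

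Finally, make $\alpha_N$ slightly negative, and perturb the first $p$ weights and kurtoses into distinct, similarly ordered values. Assumption M then holds, with $\eta$ as small as desired. Multiplying all kurtoses by a small positive number changes neither the maxima nor the Jacobi steps. It places the kurtoses above $-2$, where every value is attained by a real two-point distribution. □

### E. Derivation of Variance (5) and Proof of Proposition 6

The sample criterion converges uniformly, almost surely, to $\Psi$ plus a constant, and so do its derivatives. Consistency follows from (4). Its derivative at $\mathbf I$ with respect to $\Omega_{ij}$, $i<j$, is the sample mean of $4(\alpha_is_i^3s_j-\alpha_js_j^3s_i)$, which is centered. By (8), the limiting Hessian is diagonal with entries $-4(w_i+w_j)$. Expanding the stationarity equation and applying the central limit theorem gives (5).

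Assume S and $\kappa_i\kappa_j<0$, so that $\alpha_i\alpha_j\le0$. A standardized variable satisfies $\mathrm E\{s^6\}\ge(\mathrm E\{s^4\})^2$. The numerator of (5) is therefore at least

$$\left(|\alpha_i|\mathrm E\{s_i^4\}+|\alpha_j|\mathrm E\{s_j^4\}\right)^2.$$

Since $|\mathrm E\{s^4\}-3|\le2\mathrm E\{s^4\}$, the denominator is at most four times this quantity. Hence $v_{ij}\ge1/4$.

For the second assertion, let $s_1,\dots,s_{N-1}$ be uniform on $\{-1,1\}$. Let $s_N$ be a standardized two-point variable with fourth moment $a>3$. The identity $s_N^2=\mathrm E\{s_N^3\}s_N+1$ gives $\mathrm E\{s_N^6\}=a^2+a-1$. Choose $\boldsymbol\alpha=(-1,\dots,-1,-1/a)$. For distinct $i,j<N$, we have $w_i+w_j=4$, $w_i+w_N=1+3/a$, $\Delta_{iN}>0$, and

$$v_{ij}=0,\qquad v_{iN}=\frac{a-1}{(a+3)^2}<\frac1a.$$

Take $a>1/\varepsilon$. Slightly skew the first $N-1$ sources so that their kurtoses become distinct, and perturb their weights in the same order. Then $\delta>0$, and all $v_{ij}$ remain below $\varepsilon$ by continuity. □
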